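# Exactness of a Convex Relaxation of the Planar Potts Model for Generic Smooth Data and Large Fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the convex relaxation of the Potts model based on paired calibrations, in the continuous setting on a rectangle. We prove that for every smooth color image, any number of labels and almost every choice of the label colors, the relaxation is exact once the fidelity parameter is large enough. Its minimizer is then unique and binary, even at triple junctions. The main step is an explicit calibration for three labels with non-degenerate affine data. We also show that exactness is fragile. For smooth data terms and any fidelity, if an optimal partition has a triple junction, then the relaxation is made inexact by perturbations of the data terms that are arbitrarily small in $C^{0,\alpha}$, $\alpha<1$.

**Keywords** Convex relaxation · Potts model · Paired calibrations · Triple junctions · Image segmentation

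## 1 Introduction

A common way to attack a non-convex imaging problem is to replace it by a convex problem on a larger set. If the latter has a solution in the original set, the original problem is solved globally. For segmentation into two regions this always happens, by the coarea formula. For the Potts model with three or more labels it can fail, and the general guarantee is a factor 2 on the energy [14].

Chambolle and Pock [6, Sect. 6.3.4] apply their primal-dual algorithm to two relaxations of this model, $J_1$ from [17] and $J_2$ from [5]. On a symmetric triple junction $J_1$ fails, while $J_2$ succeeds thanks to the constant calibration of Lawlor and Morgan [13]. They then use $J_2$ to segment a color image with 16 labels, and again obtain an almost binary result.

The constant calibration does not account for this second experiment. In an image, the data pull the three interfaces at a junction in arbitrary directions, while the length term imposes angles of $120^\circ$. The interfaces therefore bend, in a region where both terms have the same order however large the fidelity $\lambda$ is. We ask whether the relaxation remains exact at such junctions.

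In Sect. 3 we answer positively for three affine data terms with affinely independent gradients. In Sect. 4 we deduce that $J_2$ is exact for generic smooth data and large $\lambda$, with any number of labels. In the same regime, $J_1$ is exact only when there is no triple junction. In Sect. 5 we show that, for smooth data and any $\lambda$, a triple junction allows exactness to be destroyed by a perturbation of arbitrarily small Hölder norm. Section 6 compares these results with earlier work.

## 2 The General Problem

Let $\Omega\subset\mathbb R^2$ be an open rectangle, let $f=(f_1,\dots,f_k)\in C^\infty(\overline\Omega;\mathbb R^k)$, and let $\Delta$ be the unit simplex of $\mathbb R^k$. For $u\in BV(\Omega;\Delta)$ we consider

$$E(u)=J_2(u)+\lambda\int_\Omega f\cdot u\,dx,\qquad J_2(u)=\int_\Omega\Psi(Du),\tag{1}$$

where

$$\Psi(p)=\sup_{q\in P}\sum_l p_l\cdot q_l,\qquad P=\{q\in(\mathbb R^2)^k:\ |q_l-q_m|\le1\text{ for all }l,m\}.\tag{2}$$

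The weaker relaxation uses $J_1(u)=\frac12\sum_l|Du_l|(\Omega)$ instead. In both, a jump of size $a\in\mathbb R^k$ costs $\frac12\sum_l|a_l|$ per unit length. We refer to [1] for compactness, traces and slicing in $BV$.

A *partition* is a function $\chi\in BV(\Omega;\Delta)$ with values in the vertices of $\Delta$. We write $R_l$ for its regions, $\Gamma_{lm}$ for its interfaces, $\Gamma$ for their union, and $n_{lm}$ for the unit normal from $R_l$ to $R_m$. Then $J_1(\chi)=J_2(\chi)$ is the length of $\Gamma$. A partition is *optimal* if it minimizes $E$ among partitions. The relaxation is *exact* if a partition minimizes $E$ over all of $BV(\Omega;\Delta)$.

Given a Lipschitz field $q$ with values in $P$ on a Lipschitz domain $U$, set

$$N_{lm}=q_m-q_l,\qquad S_{lm}=\lambda(f_m-f_l)-\operatorname{div}N_{lm},\qquad T(u;U)=\int_U\big(\Psi(Du)-q\cdot Du\big)\ge0.$$

If $N_{lm}=n_{lm}$ on the interfaces of $\chi$, then $T(\chi;U)=0$, and integration by parts gives

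$$E(u;U)-E(\chi;U)=T(u;U)+\sum_{l,m}\int_{R_l\cap U}u_mS_{lm}+\sum_l\int_{\partial U}(u_l-\chi_l)\,q_l\cdot\nu .\tag{3}$$

We therefore look for fields with $S_{lm}\ge0$ on $R_l$.

A partition bounded by smooth arcs is *stationary* if the arcs meet in threes at $120^\circ$, meet $\partial\Omega$ orthogonally, and have signed curvature

$$\kappa=\lambda(f_{\rm right}-f_{\rm left}).\tag{4}$$

A *triple junction* is an interior point near which $\Gamma$ consists of three smooth arcs that leave it at $120^\circ$ and separate three labels. For an optimal partition, (4) holds on these arcs by the first variation.

We use two consequences of (4). First, the three outgoing curvatures at a junction add up to zero. Second, if $N_{lm}$ is a smooth *unit* field extending $n_{lm}$, then $S_{lm}=0$ on $\Gamma_{lm}$.

We denote by $\mathcal R_\omega$ the rotation of angle $\omega$, and write $v^\perp=\mathcal R_{\pi/2}v$. The set $P$ is invariant under rotations, and the following lemma will supply the angles we need.

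**Lemma 1** *Let $\gamma_1,\gamma_2,\gamma_3$ be compact smooth embedded arcs, parametrized by arclength, which leave the origin at $120^\circ$ and are otherwise disjoint. Let $\omega_j$ be smooth functions on them with $\omega_j(0)=0$ and $\sum_j\omega_j'(0)=0$. Then the $\omega_j$ have a common smooth extension $\omega$ to the plane. If the arcs converge smoothly to such a configuration and $\omega_j\to0$ smoothly, we can take $\omega\to0$ smoothly.*

*Proof* Extend all functions of one variable past $0$ by a fixed continuous linear extension operator. Near the origin, use the coordinates $(a,b)\mapsto\gamma_1(a)+\gamma_2(b)$. In them, $\gamma_3(s)=(a(s),b(s))$ with $a'(0)=b'(0)=-1$. The function $\omega_3(s)-\omega_1(a(s))-\omega_2(b(s))$ vanishes to second order, so it equals $a(s)b(s)r(a(s))$ with $r$ smooth. Take
$$\omega=\omega_1(a)+\omega_2(b)+ab\,r(a).$$
Away from the origin, extend along normals, and patch with a fixed partition of unity. Each operation is continuous for smooth convergence. □

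## 3 The Affine Case

Let $k=3$, $\lambda=1$ and $f_l(x)=b_l\cdot x$ on $\mathbb R^2$, with $b_1,b_2,b_3$ affinely independent. The sets where each $f_l$ is smallest are convex cones, which we number counterclockwise.

Let $e_j$ be the unit direction of the ray with label $j$ on its right and $j+1$ on its left, with indices modulo 3. Choose the arguments $\alpha_j$ of the $e_j$ so that $0<\alpha_{j+1}-\alpha_j<\pi$ and $\alpha_{j+3}=\alpha_j+2\pi$. Then
$$f_j-f_{j+1}=\beta_jy_j,\qquad y_j=e_j^\perp\cdot x,\qquad \beta_j=|b_j-b_{j+1}|,\qquad\sum_j\beta_jy_j=0 .$$

### 3.1 The Junction

If $\theta$ is the angle from $e_j$ to the tangent of a curve, (4) reads $\theta'=\beta_jy_j$, while $y_j'=\sin\theta$. This system has the classical capillary solutions

$$y_j=-\frac{2}{\sqrt{\beta_j}}\sin\frac\theta2,\qquad\theta'=-2\sqrt{\beta_j}\sin\frac\theta2 .\tag{5}$$

Along them, $\theta\in(-\pi,\pi)$ tends monotonically to $0$.

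The initial tangents are at $120^\circ$ if the initial angles are $\theta_j=t+2\pi j/3-\alpha_j$ for some $t$. Observe that

$$-2\pi/3<\theta_j-\theta_{j+1}<\pi/3.\tag{6}$$

The three curves can start from a common point $p$ exactly when

$$\sum_j\sqrt{\beta_j}\,\sin(\theta_j/2)=0.\tag{7}$$

By the intermediate value theorem, we can choose $t$ so that (7) holds and $\min_j\theta_j\le0\le\max_j\theta_j$.

We claim that $|\theta_j|<\pi/2$. If, say, $\theta_1\ge\pi/2$, then (6) gives $\theta_2>\pi/6$ and $\theta_3>-\pi/6$. The sum in (7) then exceeds $(\sqrt{\beta_1}+\sqrt{\beta_2}-\sqrt{\beta_3})\sin(\pi/12)$, which is positive by the triangle inequality. The other cases follow by symmetry.

After a cyclic relabeling, $\theta_1\ge0\ge\theta_2$. A reflection exchanging the labels 1 and 3 preserves this property and changes the sign of $\theta_3$. Hence we may also assume $\theta_3\ge0$.

Take positively oriented orthonormal coordinates $(X,Y)$ centered at $p$, with the $Y$ axis along $e_1+e_2$. All tangents of $\Gamma_{12}$ and $\Gamma_{23}$ lie in the cone spanned by $e_1,e_2$. Moreover, any tangent of the first makes an angle of at least $120^\circ$ with any tangent of the second. The initial and limiting tangents of $\Gamma_{13}$ point strictly downwards, and hence so do all its tangents. Thus, for some $c>0$:

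**(A)** The arcs are graphs $X=\xi_{lm}(Y)$ of bounded slope. The arcs $\Gamma_{12},\Gamma_{23}$ lie in $\{Y\ge0\}$, with $\xi_{12}-\xi_{23}\ge cY$, and $\Gamma_{13}$ lies in $\{Y\le0\}$.

They bound a stationary partition $\chi$, with $R_1$ on the right, $R_2$ on top and $R_3$ on the left.

### 3.2 The Calibration

Let $n_{lm}(Y)$ be the normal to $\Gamma_{lm}$ at height $Y$. We define a field $Q$ that depends on $Y$ alone, by $Q_1+Q_2+Q_3=0$ and

$$\begin{cases}N_{12}=n_{12}(Y),\quad N_{23}=n_{23}(Y)&\text{if }Y\ge0,\\ N_{12}=n_{12}(0),\quad\ N_{13}=n_{13}(Y)&\text{if }Y\le0.\end{cases}\tag{8}$$

Since $n_{12}(0)+n_{23}(0)=n_{13}(0)$, this field is globally Lipschitz. It is smooth on each closed half-plane.

Let us check that $Q\in P$. For $Y\ge0$, the unit vectors $N_{12}$ and $N_{23}$ make an angle of at least $120^\circ$, so $|N_{13}|\le1$. For $Y\le0$, the vector $n_{12}(0)$ lies $60^\circ$ clockwise from $n_{13}(0)$. Along $\Gamma_{13}$, the normal turns clockwise by at most $\theta_3<90^\circ$. The angle between $N_{12}$ and $N_{13}$ is therefore at most $60^\circ$, so $|N_{23}|\le1$.

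Each $N_{lm}$ is a unit field on the half-plane containing $\Gamma_{lm}$. Also, $Q$ does not depend on $X$, and $e_1,e_2$ point upwards. Hence:

**(B)** $S_{lm}=0$ on $\Gamma_{lm}$. On both half-planes, $\partial_XS_{12}\ge c$ and $\partial_XS_{23}\ge c$.

In the lower half-plane, $S_{12}=f_2-f_1$. Its value at $p$ is $2\sqrt{\beta_1}\sin(\theta_1/2)\ge0$. Its derivative along $\Gamma_{13}$ is $\beta_1\sin\varphi$, where $\varphi$ moves monotonically from $2\pi/3-\theta_1$ to $\alpha_4-\alpha_3$. Both angles lie in $(0,\pi)$, so:

**(C)** Along $\Gamma_{13}$, the function $S_{12}$ starts from a non-negative value and increases at rate at least $c$.

Properties (A)–(C) imply that

$$S_{lm}\ge c'\operatorname{dist}(\cdot,\Gamma_{lm})\quad\text{a.e. on }R_l,\qquad m\ne l,\tag{9}$$

where $c'>0$ depends only on $c$ and the slope bound. Indeed, in the half-plane containing $\Gamma_{lm}$, it suffices to integrate (B) horizontally, using $S_{13}=S_{12}+S_{23}$. Two cases remain.

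- Let $Y>0$. On $R_1$ we have $S_{13}\ge c(X-\xi_{12})+c(\xi_{12}-\xi_{23})$, which is at least $c'|x-p|$. The same argument bounds $S_{31}$ on $R_3$.
- Let $Y<0$. On $\Gamma_{13}$ we have $S_{32}=S_{12}\ge c|Y|$. From there, $S_{12}$ increases to the right and $S_{32}$ increases to the left, at rate at least $c$. This gives the lower bound $c'|x-p|$ on $R_1$ and $R_3$ respectively.

Since $p$ belongs to all three arcs, (9) follows. In view of (3), we have proved:

**Theorem 1** *For three linear data terms with affinely independent gradients, the partition $\chi$ is, on every disc, the unique minimizer of the relaxed energy with its boundary values.*

Affine data and other values of $\lambda$ reduce to this case by translation and scaling.

## 4 Exactness for Smooth Data

Let $I(x)$ be the set of labels minimizing $f_l(x)$. We call $f$ *non-degenerate* if, for each $x\in\overline\Omega$, the differentials $df_l(x)$, $l\in I(x)$, are affinely independent when restricted to the face containing $x$. The faces are the interior, the open sides and the corners.

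In that case $\Sigma=\{x:|I(x)|\ge2\}$ is a finite graph with smooth edges, some of which may be closed curves. Its vertices are interior triple points and transversal intersections with the sides.

**Theorem 2** *Let $f\in C^\infty(\overline\Omega;\mathbb R^k)$ be non-degenerate. There is $\lambda_0$ such that for every $\lambda\ge\lambda_0$:*

(a) *There are a stationary partition $\chi$, with one arc for each edge of $\Sigma$ and one triple junction for each triple point, and a constant $c_\lambda>0$, such that*
$$E(u)-E(\chi)\ge c_\lambda\|u-\chi\|_{L^1}^2\qquad\text{for all }u\in BV(\Omega;\Delta).\tag{10}$$
*In particular, the relaxation $J_2$ is exact and its minimizer is unique.*

(b) *The relaxation $J_1$ is exact if and only if $\Sigma$ has no triple point.*

**Corollary 1** *Let $g\in C^\infty(\overline\Omega;\mathbb R^n)$ and $f_l=\frac12|g-c_l|^2$. The conclusions of Theorem 2 hold for almost every $(c_1,\dots,c_k)\in(\mathbb R^n)^k$.*

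*Proof of the corollary* Restrict to distinct colors. Fix a face, a set $I$ of at least two labels, and $m\in I$. At a zero of the map $(x,c)\mapsto(f_l-f_m)_{l\in I\setminus\{m\}}$, the vectors $c_l-g(x)$, $l\in I$, have the same nonzero length. The derivative with respect to $(c_l)_{l\in I\setminus\{m\}}$ is therefore onto. By parametric transversality, for almost every $c$, zero is a regular value of the map on that face. There are finitely many faces and sets $I$, so $f$ is non-degenerate for almost every $c$. □

In Sects. 4.1 and 4.2 we set $\varepsilon=\lambda^{-1/2}$ and dilate the picture by $1/\varepsilon$. Up to a factor, the energy becomes (1) with $\lambda=1$ and data $F_l(x)=f_l(\varepsilon x)/\varepsilon$. Around a vertex, the differences of the competing $F_l$ converge smoothly on bounded sets to linear functions. The relative costs of all other labels tend to $+\infty$.

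To a triple point we attach as a *model* the partition of Sect. 3. To a boundary vertex we attach a half-plane, cut by the curve (5) that leaves the boundary orthogonally and is asymptotic to the tangent ray of the edge. By transversality, its initial angle also satisfies $|\theta|<\pi/2$.

### 4.1 The Stationary Partition

**Lemma 2** *For small $\varepsilon$ there is a stationary partition whose arcs are normal graphs $y=z(s)$ over the slightly prolonged edges of $\Sigma/\varepsilon$, separating the same labels. Around each vertex it converges to the model, smoothly on bounded sets. For each $\delta>0$ there is $M$ such that, for small $\varepsilon$, we have $|z|+|z'|+|z''|\le\delta$ at distance at least $M$ from the vertices.*

*Proof* In normal coordinates along an edge between labels $l$ and $m$, equation (4) becomes

$$z''=\beta(\varepsilon s)\,z\,(1+z'^2)^{3/2}+\varepsilon H_\varepsilon(s,z,z').\tag{11}$$

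Here $\beta=|\nabla(f_l-f_m)|\ge\beta_0>0$. The function $H_\varepsilon$ and each of its derivatives are bounded uniformly in $\varepsilon$ for bounded $(z,z')$.

For each vertex $v$, let $p_v$ be the starting point of its model arcs, in coordinates centered at $v$. Let $B_v$ be a small closed ball around $p_v$, or an interval of the side if $v$ is on the boundary. We take $B_v$ so small that the curves (5) starting in it have $|\theta|<\pi/2$. Let $Z$ be strictly larger than all their heights and slopes. On the right of (11), replace $z'$ by $\phi(z')$, where $\phi$ is smooth, bounded, and the identity on $[-Z,Z]$.

For small $\varepsilon$ and $|z|\le Z$, the right-hand side is now bounded and strictly increasing in $z$. The constants $-Z$ and $Z$ are lower and upper solutions. Hence, for any end points in the sets $B_v$, there is a solution with $|z|\le Z$. On a closed edge we use periodic conditions instead. The solution is unique by the maximum principle, and thus depends continuously on the end points. Each of its derivatives is bounded uniformly in $\varepsilon$.

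As $\varepsilon\to0$, any sequence of translates of these solutions has a subsequence converging smoothly on bounded sets. The limit is a bounded solution of
$$z''=\beta z(1+\phi(z')^2)^{3/2},$$
with $\beta$ constant, on a line or a half-line. For such a solution $z^2$ is convex. On a line this forces $z=0$. On a half-line it forces $|z|$ to decrease, necessarily to $0$, and the maximum principle identifies the solution with (5). It follows that the truncation is inactive for small $\varepsilon$, and that the last assertion of the lemma holds.

It remains to choose the end points. At each triple point, consider the sum of the three outgoing unit tangents $\tau_j$. At each boundary vertex, consider the component of the tangent along the side. Together these define a continuous map on $\prod_vB_v$. It converges uniformly to the product of the corresponding maps for the curves (5), and this product vanishes at $(p_v)_v$.

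At a triple point, the derivative of the limit map is $\sum_jw_j\,\tau_j^\perp\otimes e_j^\perp$, where $w_j=d\theta/dy_j<0$. By the Cauchy–Binet formula, its determinant is
$$\sum_jw_jw_{j+1}\det(\tau_j,\tau_{j+1})\det(e_j,e_{j+1})>0.$$
At a boundary vertex, the derivative is nonzero by transversality. By Brouwer degree, the map has for small $\varepsilon$ a zero which tends to $(p_v)_v$.

The resulting arcs satisfy the angle conditions. They stay in the domain and meet only at their end points, because they are close to the models near the vertices and close to the edges elsewhere. □

### 4.2 Proof of Theorem 2(a)

Let $\chi$ be the partition of Lemma 2. Set $d_{lm}=\min(1,\operatorname{dist}(\cdot,\Gamma_{lm}))$, with $d_{lm}=1$ if $\Gamma_{lm}$ is empty. We call a locally Lipschitz field $q$ a *$c$-calibration* on a set if, on that set:

- $q\in P$ and $|q|+|\nabla q|\le1/c$;
- $N_{lm}=n_{lm}$ on $\Gamma_{lm}$, and $q_l\cdot\nu=0$ on the boundary of the rectangle;
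- $S_{lm}\ge c\,d_{lm}$ a.e. on $R_l$, for $m\ne l$.

We construct $c$-calibrations on the discs of radius $4M$ around the vertices, and on the complement of the discs of radius $M$. Here $M$ is large and $\varepsilon$ is small depending on $M$. The constant $c$ will not depend on $M$.

*Triple points.* Move the model and its field $Q$ by a rigid motion, tending to the identity, so that its junction and tangents coincide with those of $\chi$. On bounded sets, the arcs of $\chi$ then satisfy (A). Along each arc $\Gamma_{lm}$ of $\chi$, let $\omega_j$ be the angle from the unit vector $Q_m-Q_l$ to $n_{lm}$.

We have $\omega_j(0)=0$, and $\omega_j'(0)$ is the initial curvature of the arc minus that of the model arc. Both triples of curvatures add up to zero. Lemma 1 therefore gives a smooth extension $\omega\to0$. Set $q_l=\mathcal R_\omega Q_l$ for the three competing labels, and $q_l=0$ for the others. Then $q\in P$, since $0$ is the centroid of the first three vectors, and $N_{lm}=n_{lm}$ on $\Gamma_{lm}$.

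For the competing labels, $S_{lm}$ converges to its model counterpart in $C^1$ on bounded subsets of each closed half-plane. It vanishes on $\Gamma_{lm}$, because $N_{lm}$ is still a unit field on that half-plane. So (B) and the growth rate in (C) persist, with half the constant.

The initial value in (C) needs an exact argument, since it may be zero in the model. The function $\omega$ is smooth and vanishes at the junction. Hence the jump of $S_{12}$ there, from the upper to the lower half-plane, is the same as in the model. The upper limit is $0$ in both cases, so the lower limits are equal. Thus (C) holds, and (9) follows on the disc of radius $4M$. For the other labels $m$, we have $S_{lm}\to+\infty$.

*Boundary vertices.* Take $X$ along the side and $Y$ along the inner normal. The arc $\Gamma_{lm}$ is a graph over $Y$, with bounded slope and curvature. Set $q_m=-q_l=\frac12n_{lm}(Y)$, and set the other vectors to zero. The boundary condition holds because the arc meets the side orthogonally.

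The function $S_{lm}$ vanishes on the arc. Also, $\partial_XS_{lm}=\partial_X(F_m-F_l)$ is bounded away from zero, and its sign makes $S_{lm}$ increase into $R_l$. The other labels again have costs tending to $+\infty$.

*Away from the vertices.* Let $\psi(d)=(1-\beta_0d^2/4)_+$ and $w=1+2/\sqrt{\beta_0}$. For large $M$, outside the discs of radius $M$, the $w$-neighborhoods of the arcs are disjoint tubes which avoid the boundary. In the tube around $\Gamma_{lm}$, let $d$ be the signed distance to the arc, positive in $R_m$, and set
$$q_m=-q_l=\tfrac12\psi(d)\nabla d .$$
The other vectors are zero, and $q=0$ outside the tubes.

Consider a point of $R_l$ in this tube, and let $\kappa$ be the value of $F_m-F_l$ at the nearest point of the arc. By Lemma 2, for large $M$, the number $|\kappa|$ is as small as we wish and the arc is nearly parallel to its edge. Therefore
$$F_m-F_l\ge\kappa+\tfrac34\beta_0|d|,\qquad\operatorname{div}N_{lm}=\psi'(d)+\frac{\psi(d)\kappa}{1+\kappa d}\le\kappa+\big(\tfrac12\beta_0+C|\kappa|\big)|d|.$$
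It follows that $S_{lm}\ge\beta_0|d|/8$. Points of $R_m$ are treated symmetrically.

For the remaining cases, let $V_m=\{x:m\in I(x)\}$. Before dilation, we have

$$f_m-\min_lf_l\ge c_0\min(1,\operatorname{dist}(\cdot,V_m)).\tag{12}$$

Indeed, near a point of $V_m$, non-degeneracy provides a direction tangent to the face along which all competing differences $f_m-f_l$ strictly decrease. Compactness then gives (12).

By (12), a third label has relative cost at least of order $M$ in a tube, which dominates the bounded divergences. Outside the tubes, (12) shows that $F_m-F_l$ is bounded below on $R_l$ by a positive constant.

*Gluing.* Around each vertex, interpolate between its field $q^v$ and the last field $q^0$. We use a cutoff $\eta$ which passes from $1$ to $0$ between the radii $2M$ and $3M$, with $|\nabla\eta|\le1/M$. Membership in $P$ and the interface and boundary conditions are preserved. Moreover,
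$$S_{lm}=\eta S_{lm}^v+(1-\eta)S_{lm}^0-\nabla\eta\cdot(N^v_{lm}-N^0_{lm}).$$
The difference $N^v_{lm}-N^0_{lm}$ vanishes on $\Gamma_{lm}$. It is therefore bounded by $Cd_{lm}$, with $C$ independent of $M$. For large $M$ we obtain $S_{lm}\ge\frac c2d_{lm}$ a.e. on $R_l$.

Now (3) gives
$$E(u)-E(\chi)\ge c''\int\min(1,\operatorname{dist}(x,\Gamma))\,|u-\chi|\,dx .$$
The $t$-neighborhood of $\Gamma$ has area $O(t)$. Hence, for $0<t\le1$,
$$\|u-\chi\|_{L^1}\le C_\lambda\big(t+(E(u)-E(\chi))/t\big).$$
Taking $t$ to be a small multiple of $\|u-\chi\|_{L^1}$ yields (10). □

### 4.3 Proof of Theorem 2(b)

If there is no triple point, our field satisfies $|q_l|\le\frac12$. The same argument then applies to $J_1$.

Otherwise, let $\eta$ be a smooth cutoff equal to $1$ near a junction, and let $\chi^t(x)=\chi(x-\eta(x)t)$ for small $t\in\mathbb R^2$. Let $u$ be the average of $\chi^t$ against a radial mollifier $\varrho_\delta$ of radius $\delta$. Since $E(\chi^t)$ is smooth in $t$, its average is $E(\chi)+O(\delta^2)$.

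The measure $|Du_l|$ is at most the average of the measures $|D\chi^t_l|$. On the disc of radius $\delta$ around the junction, the difference has mass
$$\int\big(\varrho_\delta*|D\chi_l|-|\varrho_\delta*D\chi_l|\big)=(c+o(1))\delta$$
for each of the three labels, by scaling. Here $c>0$, because the two sides of the corner of $R_l$ have different normals. For small $\delta$, the $J_1$-energy of $u$ is thus less than $E(\chi)$. □

**Remark 1** Non-degeneracy cannot be omitted, as a variant of the examples in [5, 11] shows. Cut $(-1,1)^2$ into $k\ge3$ sectors by rays from the center, of total length $L<2(k-1)$. Let $f_l\ge0$ be smooth and positive exactly in sector $l$. The function that is uniform over the labels other than $l$ in sector $l$ has energy $L/(k-1)<2$.

On the other hand, any limit as $\lambda\to\infty$ of partitions of bounded energy avoids label $l$ in sector $l$. It has at least two jumps on almost every centered circle of radius less than 1, and hence length at least 2. The relaxation is therefore inexact for all large $\lambda$.

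## 5 Instability at Triple Junctions

When a junction is translated, the transverse displacements of its three arms add up to zero. They cannot all be $\pm\rho$. The relaxation, however, can split every arm into two halves at distances $\pm\rho$, at a cost of only $O(\rho^2)$. We now choose data that reward this.

**Theorem 3** *Let $f\in C^\infty(\overline\Omega;\mathbb R^k)$, $\lambda>0$ and $0<\alpha<1$. Assume that an optimal partition $\chi$ has a triple junction. Then there are smooth $\tilde f$, arbitrarily close to $f$ in $C^{0,\alpha}$, for which the relaxation $J_2$ with the same $\lambda$ is not exact.*

*Proof* We may assume that $\lambda=1$, that the junction is at the origin, and that its arc $j$ has label $j$ on the right and $j+1$ on the left, modulo 3. It suffices to find Lipschitz perturbations, since inexactness survives a sufficiently fine mollification.

*Step 1: a local calibration.* Let $Q_1,Q_2,Q_3$ be the constant vectors with sum zero and $Q_m-Q_l=n_{lm}(0)$. Apply Lemma 1 to the turning angles of the three arcs. Set $q_l=\mathcal R_\omega Q_l$ for $l\le3$, and $q_l=-\Lambda x$ for $l>3$.

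Take $\Lambda$ large. Near the origin we then have $q\in P$, and $S_{lm}\ge0$ for $l\le3<m$. For $l,m\le3$, the function $S_{lm}$ is smooth and vanishes on $\Gamma_{lm}$. Hence $S_{lm}\ge-K\operatorname{dist}(\cdot,R_m)$ on $R_l$ near the origin, for some $K\ge1$. Add to $f_m$ the function
$$h^0_m=\min\big(t,K\operatorname{dist}(\cdot,R_m)\big).$$
Its $C^{0,\alpha}$ norm tends to zero with $t$.

Fix $t>0$, and let $E$ and $S_{lm}$ refer from now on to the data $f+h^0$. On a small centered disc $D$ of radius $r_0$, we have $S_{lm}\ge0$ on $R_l$. Since $\chi$ is optimal for $f$, every partition $\chi'$ satisfies

$$G:=E(\chi')-E(\chi)\ge\int_\Omega h^0\cdot\chi'\ge\int_{D\cap\{\chi'\ne\chi\}}\operatorname{dist}(x,\Gamma)\,dx.\tag{13}$$

*Step 2: a non-binary competitor.* Use normal coordinates $(s,y)$ along each arc, with $y$ positive on the left. Let $\eta(s)\in[0,1]$ be smooth, equal to $1$ for $s\le r_0/4$ and to $0$ for $s\ge r_0/2$. In the strip $|y|<\rho\eta(s)$ around arc $j$, let $u^\rho$ give weight $\frac12$ to each of the labels $j,j+1$. Elsewhere let $u^\rho=\chi$.

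In each of the three regions, the borders of two strips meet at a point at distance $2\rho/\sqrt3+O(\rho^2)$ from the origin. We separate the overlapping strips by the three segments joining the origin to these points.

All new jumps cost $\frac12$ per unit length. The first-order changes of length and of the data term cancel between the two sides of each strip. Near the origin, each of the six borders loses a piece of length $\rho/\sqrt3+O(\rho^2)$, and the three segments compensate for this up to $O(\rho^2)$. Thus

$$E(u^\rho)\le E(\chi)+C_0\rho^2.\tag{14}$$

Fix $W\in C_c^\infty(-2,2)$ with $W\ge-1$, and with equality exactly at $\pm1$. For a small $\sigma<r_0/8$, take $\zeta\in C^\infty_c(\sigma,2\sigma)$ with $0\le\zeta\le2/\sigma$ and $\int\zeta=1$. For a large $A$, define
$$h_j=A\rho\,\zeta(s)\,W'(y/\rho)$$
near arc $j$, extend it by zero, and put $h_l=0$ for $l>3$. Then $\|h\|_{C^{0,\alpha}}=O(\rho^{1-\alpha})$ and $\int h\cdot u^\rho=-3A\rho^2$.

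Suppose that the relaxation is exact for $f+h^0+h$ along a sequence $\rho\to0$. By (14), there are partitions $\chi'$ with

$$G+\int h\cdot\chi'\le(C_0-3A)\rho^2.\tag{15}$$

In particular $G=O(\rho^2)$. Below, $O(\cdot)$ and $o(\cdot)$ may depend on $\sigma$ and $A$, but the constants $C$ do not.

*Step 3: control of the normals.* Along a subsequence, $\chi'$ converges in $L^1$ to a partition, which equals $\chi$ on $D$ by (13). Since $G\to0$ and $\chi$ is optimal, the total interface lengths converge to that of the limit. On each compact subset of $D$, the upper limit of the length of $\Gamma'$ is therefore at most the length of $\Gamma$.

Apply this to the annulus $r_0/2\le|x|\le3r_0/4$. For small $r_0$, the length of $\Gamma$ there is less than $3.1$ times the width. Except for a set of radii of measure $o(1)$, each circle carries all of the labels $1,2,3$. By slicing, $\chi'$ has exactly three jumps, between these labels, on at least half of the circles. By (13), we can choose such a circle on which the jumps are within $C\sqrt G$ of those of $\chi$. Let $D'$ be the disc it bounds.

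Let $\chi''$ equal $\chi'$ outside $D'$. Inside, let it be an image of $\chi$ with the same trace as $\chi'$, under a diffeomorphism which is $C\sqrt G$-close to the identity in $C^1$ and is the identity near the origin.

For $l,m\le3$, the field $N_{lm}$ has unit length, and $S_{lm}$ is Lipschitz and vanishes on $\Gamma_{lm}$. The first two terms on the right of (3), for $\chi''$ on $D'$, are therefore at most $CG$. The boundary terms for $\chi'$ and $\chi''$ agree, and $E(\chi')-E(\chi'')\le G$. Hence

$$\frac12\sum_{l<m}\int_{\Gamma'_{lm}\cap D'}|N_{lm}-n'_{lm}|^2\le T(\chi';D')\le CG.\tag{16}$$

*Step 4: each arm chooses a side.* Consider the box $\{\sigma<s<2\sigma,\ |y|<\sigma/10\}$ along arc $j$. At the origin, each $N_{jm}$, $m\ne j$, has component at least $\frac12$ in the $y$ direction. In the box this component is at least $\frac13$, for small $\sigma$. By (16), the part of the boundary of $R_j'$ in the box whose outer normal has negative $y$ component has length $O(\rho^2)$.

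Outside a set of values of $s$ of measure $O(\rho^2)$, the slice $y\mapsto\chi'_j(s,y)$ is thus non-increasing. We write it as the indicator of $\{y<\rho z_j(s)\}$. The exceptional slices contribute $O(\rho^4)$ to $\int h\cdot\chi'$. Integrating over the other slices, we get from (15)
$$\frac G{\rho^2}+A\sum_j\int\zeta\,\big(1+W(z_j)\big)\,ds\le C_0+o(1).$$

Consequently $G\le(C_0+1)\rho^2$. Moreover, if $A$ is large, there is for each $j$ a set $B_j\subset(\sigma,2\sigma)$, of measure at least $\sigma/6$, on which $z_j$ stays within $\frac16$ of a fixed value $1$ or $-1$. Let $\bar z_j$ be the mean of $z_j$ on $B_j$. A sum of three signs is odd, so

$$|\bar z_1+\bar z_2+\bar z_3|\ge\tfrac12.\tag{17}$$

*Step 5: the displacements nearly add up to zero.* Choose a $(C/\sigma)$-Lipschitz function $\psi$ with values in $[0,1]$, equal to $1$ for $|x|\le\sigma/2$ and to $0$ for $|x|\ge3\sigma$. We require that within distance $\sigma/10$ of arc $j$ it depend only on $s$, with $\partial_s\psi=-\mathbf 1_{B_j}/|B_j|$. Consider
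$$\mathcal I=\sum_l\int\psi\,q_l^\perp\cdot D\chi'_l=\sum_{l<m}\int_{\Gamma'_{lm}}\psi\,(N_{lm}-n'_{lm})^\perp\cdot n'_{lm}.$$
By Step 3, the length of $\Gamma'$ in the support of $\psi$ is at most $10\sigma$ for small $\rho$. So (16) and the Cauchy–Schwarz inequality give $|\mathcal I|\le C\sqrt\sigma\rho$.

The same expression vanishes for $\chi$. Therefore
$$\mathcal I=-\sum_l\int(\chi'_l-\chi_l)\big(\psi\operatorname{div}q_l^\perp+\nabla\psi\cdot q_l^\perp\big).$$
Splitting at distance $\rho/\sqrt\sigma$ from $\Gamma$ and using (13), we see that $\{\chi'\ne\chi\}\cap\operatorname{supp}\psi$ has area at most $C\sqrt\sigma\rho$. The first term is thus at most $C\sqrt\sigma\rho$ in absolute value.

In the second term, by (13), points outside the three boxes contribute $O(\rho^2)$. So do the points of box $j$ with a label other than $j,j+1$. In box $j$ we have $N_{j,j+1}^\perp\cdot\nabla s=-1+O(|y|)$, and the area element is $(1+O(|y|))\,ds\,dy$. These errors also contribute $O(\rho^2)$, by (13).

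The second term therefore equals $\rho(\bar z_1+\bar z_2+\bar z_3)+O(\rho^2)$. We conclude that
$$|\bar z_1+\bar z_2+\bar z_3|\le C\sqrt\sigma+o(1).$$
This contradicts (17) if $\sigma$ was chosen small enough. The relaxation is thus inexact for all small $\rho$. □

**Remark 2** If $f_l=\frac12|g-c_l|^2$ with affinely independent colors, these perturbations come from equally small perturbations of the image $g$, up to a constant factor. Indeed, the differences $f_l-f_k$, $l<k$, are then independent affine functions of $g$, and only these differences matter.

## 6 Connections to Existing Results

Paired calibrations are due to Lawlor and Morgan [13] and Brakke [2], and their use as a convex relaxation is due to Chambolle, Cremers and Pock [5]. For networks of straight segments and no data term, calibrations and local minimality are obtained by Pluda and Pozzetta [16] and by Fischer, Hensel, Laux and Simon [10].

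The latter authors also extend normal fields around curved triple junctions in their work on mean curvature flow [9]. Lemma 1, our gluing, and the use of $T$ to control normals follow ideas of that work. There, the divergence conditions need only hold up to errors proportional to the distance to the interface. Exactness requires them to hold everywhere with the correct sign, which is what (8) provides.

The closest result for large fidelity that we know is due to Morini [15]. He calibrates minimizers of the Mumford–Shah functional whose jump set is a smooth hypersurface, without triple junctions. We know of no earlier exactness theorem for the Potts relaxation that covers the junctions produced by generic smooth data.

On the negative side, non-binary solutions are observed in [5], and the existence of calibrations for Steiner problems is discussed in [4]. Gaps have recently been proved for the Mumford–Shah lifting [3] and improved for multiway cut [7], the graph problem whose hardness is shown in [8]. These results exhibit particular instances. Theorem 3 finds a gap near every smooth instance with a triple junction. Its competitor is a curved version of a honeycomb of Knutson and Tao [12], namely the one for three $2\times2$ Hermitian matrices with eigenvalues $\pm1$ and sum zero.

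## 7 Discussion

For generic smooth data in the plane and large fidelity, the relaxation $J_2$ solves the Potts problem exactly, and triple junctions are precisely what separates it from $J_1$. The same junctions make exactness unstable in every Hölder norm of exponent less than one. Our results concern the continuous model, and $\lambda_0$ is obtained by compactness, so they do not certify the particular experiment of [6].

Three questions remain open: (a) whether Theorem 2 holds for non-degenerate $C^1$ data, with an explicit $\lambda_0$; (b) which junctions are exact for images with discontinuities; (c) whether the relaxation is exact for four non-degenerate affine data terms in $\mathbb R^3$, which is the model problem for volumetric images.
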